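\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Udsm}{\mathfrak{U}_{\mathsf{dsm}}}
\newcommand{\sF}{\mathfrak{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ut}{{\underline{t}}}
\newcommand{\us}{{\underline{s}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step-#1:}}

\begin{document}

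\title[An Elementary Proof of Discrete-Time Approximation]
{An Elementary Proof of Discrete-Time Approximation for Controlled Diffusions with Discounted and Average Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pradhan and Y\"uksel showed that, as the sampling period of a controlled diffusion in $\Rd$ tends to zero, the optimal value of the sampled model converges to that of the diffusion, and its optimal policies become near optimal for the diffusion. We give a short, self-contained proof for both the discounted and the ergodic cost. The action set is compact, the control acts on the drift, the coefficients are bounded and Lipschitz, and the running cost is bounded and continuous. For the ergodic cost we also assume, as they do, local nondegeneracy and a Lyapunov condition uniform in the action. The proof uses the discounted Bellman equation of the sampled chain and basic stochastic calculus. It needs no weak convergence, partial differential equations, invariant measures or Lipschitz policies.
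\end{abstract}

\maketitle

\section{Introduction}
This note gives a new proof of the main results of Pradhan and Y\"uksel \cite{PY} on sampling a controlled diffusion over an infinite horizon.

\subsection{Literature Review}
For finite horizon and discounted costs, approximation by piecewise constant controls is classical. See Krylov \cite{Kr80}, Kushner and Dupuis \cite{KD}, and, for the passage from relaxed to ordinary controls, \cite{MB}. Rates under stronger regularity of the cost are proved in \cite{Kr99,JPR}. These comparisons deteriorate with the horizon, so they do not directly reach the ergodic cost.

Both criteria are treated on $\Rd$ in \cite{PY}. There, the lower bound on the discrete values comes from tightness in Skorokhod space and a martingale characterization of the limit. The upper bound uses the near optimality of Lipschitz stationary policies \cite{PYLip}, which rests on the continuity of the cost in the Borkar topology \cite{PYBor}. The ergodic case also uses ergodic theorems for the diffusion and for the chain, convergence of their invariant measures, and the average cost optimality equation.

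We know of no other proof of the ergodic result under these hypotheses. Bayraktar, Kara, Pradhan and Y\"uksel \cite{BKPY} quote it from \cite{PY}. They also show, using Hamilton--Jacobi--Bellman (HJB) theory, that discount optimal policies are near optimal for the ergodic cost when the discount rate is small. Stettner \cite{St} proves convergence of the average reward of a fixed Markov control, assuming ergodicity uniform in the time step and convergence of the transition kernels in a weighted variation norm.

\subsection{Contributions}
We prove the four main results of \cite{PY}, namely Theorems 4.3, 4.4, 5.4 and 5.5 there, without the machinery listed above. For bounded Lipschitz coefficients, a compact action set and a bounded continuous cost, Theorems~\ref{TDval} and~\ref{TDnear} give convergence of the discounted values and near optimality. Under local nondegeneracy and the Lyapunov condition of \cite{PY} in addition, Theorems~\ref{TEval} and~\ref{TEnear} do the same for the ergodic cost. Convexity of the action set and local Lipschitz continuity of the cost, both assumed in \cite{PY}, are not needed. We do not claim a rate.

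The main step is Lemma~\ref{Lkey}. Let $f$ be the normalized $\alpha$-discounted value of the chain, $\Lyap$ the Lyapunov function, and $M=\max(f-\alpha\Lyap)$. A telescoping sum shows that the discount optimal policy has average cost at most $M+O(\alpha)$. Playing one constant action from the maximum point shows that $M\le f(x)+o(1)$ as $\alpha\to0$, for each $x$ and \emph{uniformly in the sampling period}. The ergodic theorem then follows from the discounted one.

Our contribution is this reduction; the devices used with it are known. Lemma~\ref{Lsample} is a routine estimate, compare \cite[Proposition 3.1]{BK}. Lemma~\ref{Lshift} is a chattering lemma, proved by the extremal shift of Krasovskii and Subbotin \cite{KrS}, which is also Blackwell's approachability strategy \cite{Bl}. Lemma~\ref{Lbridge} is a localized form of Wang's coupling by change of measure \cite{W}. Coupling was applied to the vanishing discount limit in continuous time in \cite{DHT,HL}. Subtracting a Lyapunov function to locate a maximum is familiar from the theory of HJB equations, see e.g.\ \cite{BC}.

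\subsection*{Notation}
\begin{itemize}
\item The sampling period is $h\in(0,1]$, and $\ut:=h\lfloor t/h\rfloor$ is the last sampling time up to $t$.
\item For a bounded continuous map $\phi$ on $\Rd\times\Act$, put $\omega_\phi(x,y):=\max_{\zeta\in\Act}|\phi(x,\zeta)-\phi(y,\zeta)|$. This function is bounded and continuous, and it vanishes when $x=y$.
\item $\|\cdot\|$ is the Hilbert--Schmidt norm, and $C$ denotes constants depending only on $b$ and $\sigma$.
\end{itemize}

\section{Description of the problem}
Let $\Act\subset\RR^N$ be compact and nonempty. The state equation is
\begin{equation}\label{SDE}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t,\qquad X_0=x\in\Rd ,
\end{equation}
where $W$ is a $d$-dimensional Wiener process for a filtration $(\sF_t)$ satisfying the usual conditions. An \emph{admissible control}, written $U\in\Uadm$, is a progressively measurable process whose values are probability measures on $\Act$. Functions of the action are extended to measures by integration, and actions are identified with Dirac masses. The probability space may be fixed or may vary with $U$; the proofs are the same. The hypotheses on $b\colon\Rd\times\Act\to\Rd$ and $\sigma\colon\Rd\to\RR^{d\times d}$ are those of \cite{PY}.
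\begin{itemize}
\item[(A1)] $b$ and $\sigma$ are bounded, and there is $L$ such that, for all $x,y,\zeta,\zeta'$,
\[
|b(x,\zeta)-b(y,\zeta')|^2+\|\sigma(x)-\sigma(y)\|^2\le L^2\bigl(|x-y|^2+|\zeta-\zeta'|^2\bigr).
\]
\item[(A2)] $a:=\frac12\sigma\sigma^{\mathsf T}$ is uniformly positive definite on each ball. Equivalently, $\sigma^{-1}$ exists and is locally bounded.
\end{itemize}
Throughout, the running cost $c\colon\Rd\times\Act\to[0,\infty)$ is bounded and continuous. By scaling we take $0\le c\le1$.

\smallskip\noindent\textbf{Discounted Cost Criterion:} For $\alpha>0$,
\[
\cJ_\alpha^U(x):=\Exp_x^U\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,\D t,
\qquad V_\alpha(x):=\inf_{U\in\Uadm}\cJ_\alpha^U(x).
\]
\textbf{Ergodic Cost Criterion:}
\[
\sE(x,U):=\limsup_{T\to\infty}\frac1T\,\Exp_x^U\int_0^Tc(X_t,U_t)\,\D t,
\qquad \sE^*:=\inf_{x\in\Rd}\inf_{U\in\Uadm}\sE(x,U).
\]

\subsection*{Approximating Controlled Markov Chains}
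The sampled model is the controlled chain whose kernel $\cT_h(\cdot\,|\,x,\zeta)$ is the law of $X_h$ in \eqref{SDE} under the constant action $\zeta$. Its policies, which choose each action from the sampled states and earlier actions, form the class $\Uadm^h$. The deterministic stationary policies $\Udsm^h$ are given by Borel maps $v\colon\Rd\to\Act$.

Call $U\in\Uadm$ an \emph{$h$-step control} if $U_t=U_\ut$ for all $t$. As in \cite[Remark 2.1]{PY}, a policy is applied to the diffusion by holding each action for one period. It thereby becomes an $h$-step control, and $(X_{kh})_{k\ge0}$ realizes the chain. For example, $v\in\Udsm^h$ becomes $U_t=v(X_\ut)$. With $\beta:=e^{-\alpha h}$ and $\kappa_h:=\alpha h/(1-\beta)$, the discrete-time costs are
\begin{align}
\cJ_{\alpha,h}^U(x)&:=\Exp_x^U\sum_{k\ge0}\beta^k h\,c(X_{kh},U_{kh})
=\kappa_h\,\Exp_x^U\int_0^\infty e^{-\alpha t}c(X_\ut,U_t)\,\D t,\label{Jh}\\
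\sE_h(x,U)&:=\limsup_{n\to\infty}\frac1n\,\Exp_x^U\sum_{k<n}c(X_{kh},U_{kh})
=\limsup_{T\to\infty}\frac1T\,\Exp_x^U\int_0^Tc(X_\ut,U_t)\,\D t.\label{Eh}
\end{align}
Their infima over $\Uadm^h$ are $\cJ^*_{\alpha,h}(x)$ and $\sE_h^*(x)$. Note that $\kappa_h\to1$ as $h\to0$.

\begin{remark}
We use only that $\Uadm^h$ contains $\Udsm^h$ and that its members are $h$-step controls. So the results hold whether discrete-time actions are required to lie in $\Act$, or may be randomized, or may be relaxed.
\end{remark}

\section{Supporting Results}
Besides It\^o's formula and the inequalities of Doob and Gronwall, we use three textbook facts.
\begin{itemize}
\item[(F1)] A stochastic differential equation whose coefficients are progressively measurable, uniformly Lipschitz in the state and bounded at the state $0$ has, from each starting point, a continuous square integrable solution. It is pathwise unique, also up to a stopping time. For nonrandom coefficients the solution is $(\sF_t)$-Markov, and its law depends only on the coefficients and the starting point \cite[Chapter 2]{Kr80}.
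\item[(F2)] (Girsanov) If $\theta$ is bounded and progressively measurable, then $W+\int_0^\cdot\theta_t\,\D t$ is a Wiener process on $[0,T]$ under the probability with density $\exp(-\int_0^T\theta_t\cdot\D W_t-\frac12\int_0^T|\theta_t|^2\,\D t)$ \cite[Section 3.5]{KaS}.
\item[(F3)] If $F$ is continuous on $\RR^m\times\Act$, then $z\mapsto\min_\zeta F(z,\zeta)$ is continuous, and a minimizer can be chosen as a Borel function of $z$ \cite[Appendix D]{HLL}.
\end{itemize}
Since $b$ and $\sigma$ are bounded, Doob's inequality gives, for all $x$, $U\in\Uadm$ and $s,t\ge0$,
\begin{equation}\label{mom}
\Exp_x^U\sup_{0\le u\le t}|X_{s+u}-X_s|^2\le C(t+t^2).
\end{equation}

The first lemma compares the discrete and continuous costs of the same control.

\begin{lemma}\label{Lsample}
Assume \textup{(A1)} and let $\epsilon,r>0$. There is $h_0>0$ such that, for all $h\le h_0$, $x\in\Rd$, $U\in\Uadm$ and $t\ge0$,
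\[
\Exp_x^U\bigl|c(X_\ut,U_t)-c(X_t,U_t)\bigr|\le\epsilon+\Prob_x^U(|X_t|>r).
\]
\end{lemma}

\begin{proof}
By uniform continuity on compact sets, there is $\delta>0$ such that $\omega_c(y,z)\le\epsilon/2$ whenever $|y|\le r$ and $|y-z|\le\delta$. Elsewhere $\omega_c\le1$. By \eqref{mom}, $\Prob_x^U(|X_t-X_\ut|>\delta)\le2Ch/\delta^2$, which is at most $\epsilon/2$ for small $h$.
\end{proof}

The second lemma imitates a given control by step controls. At each sampling time we choose the action that pushes hardest against the error accumulated so far.

\begin{lemma}\label{Lshift}
Assume \textup{(A1)}, and fix $\alpha>0$, $x\in\Rd$ and $U\in\Uadm$. There are $\Act$-valued $h$-step controls $U^h$ whose state processes $Y^h$, started at $x$, satisfy
\[
\lim_{h\to0}\Exp\int_0^\infty e^{-\alpha t}c(Y^h_\ut,U^h_t)\,\D t=\cJ_\alpha^U(x).
\]
\end{lemma}

\begin{proof}
Let $X$ be the state under $U$. Put $\phi:=(b,c)$, with values in $\RR^{d+1}$, and $B:=\sup|\phi|$.

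\step{1} Using (F3), define $U^h$ and $\Delta=\Delta^h$ one sampling interval at a time by
\[
U^h_t\in\operatorname*{arg\,min}_{\zeta\in\Act}\ \Delta_\ut\cdot\phi(X_\ut,\zeta),
\qquad
\Delta_t:=\int_0^t\bigl[\phi(X_s,U^h_s)-\phi(X_s,U_s)\bigr]\D s .
\]
Then $U^h$ is an $h$-step control, $|\dot\Delta_s|\le2B$ and $|\Delta_s|\le2Bs$. A minimum is at most an average, so $\Delta_\us\cdot[\phi(X_\us,U^h_s)-\phi(X_\us,U_s)]\le0$. Hence
\[
\Delta_s\cdot\dot\Delta_s=(\Delta_s-\Delta_\us)\cdot\dot\Delta_s+\Delta_\us\cdot\dot\Delta_s
\le4B^2h+4Bs\,\omega_\phi(X_s,X_\us).
\]
The process $X$ is continuous and does not depend on $h$. Integrating and using bounded convergence, we get for each $T$
\[
\eta_h(T):=\sup_{t\le T}\Exp|\Delta_t|^2\le8B^2hT+8BT\,\Exp\int_0^T\omega_\phi(X_s,X_\us)\,\D s\longrightarrow0\qquad(h\to0).
\]

\step{2} Let $Y^h$ solve \eqref{SDE} under $U^h$, with the same $W$. Writing $\Delta=(\Delta^b,\Delta^c)$, we have
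\[
Y^h_t-X_t=\Delta^b_t+\int_0^t\bigl[b(Y^h_s,U^h_s)-b(X_s,U^h_s)\bigr]\D s
+\int_0^t\bigl[\sigma(Y^h_s)-\sigma(X_s)\bigr]\D W_s .
\]
Thus, for $t\le T$,
\[
\Exp|Y^h_t-X_t|^2\le3\eta_h(T)+3L^2(T+1)\int_0^t\Exp|Y^h_s-X_s|^2\,\D s .
\]
By Gronwall's inequality and \eqref{mom}, $Y^h_\ut\to X_t$ in $L^2$ for every $t$. Finally, $c(Y^h_\ut,U^h_t)-c(X_t,U_t)$ differs from $\dot\Delta^c_t$ by at most $\omega_c(X_t,Y^h_\ut)$. Integrating $e^{-\alpha t}\dot\Delta^c_t$ by parts gives
\[
\Bigl|\Exp\int_0^\infty e^{-\alpha t}c(Y^h_\ut,U^h_t)\,\D t-\cJ_\alpha^U(x)\Bigr|
\le\int_0^\infty e^{-\alpha t}\,\Exp\bigl[\omega_c(X_t,Y^h_\ut)+\alpha|\Delta_t|\bigr]\D t .
\]
The right side tends to $0$ by dominated convergence.
\end{proof}

\section{Analysis of Discounted Cost Criterion}
We begin with the standard Bellman equation of the chain, normalized so that its solution takes values in $[0,1]$.

\begin{lemma}\label{LBell}
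Assume \textup{(A1)}. For each $\alpha$ and $h$ there are a continuous $f=f_{\alpha,h}\colon\Rd\to[0,1]$ and a policy $v=v_{\alpha,h}\in\Udsm^h$ with the following property. For all $x\in\Rd$, integers $k\ge0$, $T\in h\mathbb N$ and $\Act$-valued $h$-step controls $U$,
\begin{align}
\Exp_x^Uf(X_{kh})&\le\Exp_x^U\bigl[(1-\beta)c(X_{kh},U_{kh})+\beta f(X_{(k+1)h})\bigr],\label{B1}\\
f(x)&\le\Exp_x^U\Bigl[\int_0^T\alpha e^{-\alpha t}c(X_\ut,U_t)\,\D t+e^{-\alpha T}f(X_T)\Bigr],\label{B2}
\end{align}
and both are equalities when $U=v$.
\end{lemma}

\begin{proof}
By (A1) and Gronwall's inequality, the state at time $h$ under a constant action $\zeta$ is $L^2$-continuous in $(x,\zeta)$. So $\cT_h$ is weakly continuous, and by (F3) the right side of
\[
f(x)=\min_{\zeta\in\Act}\Bigl[(1-\beta)c(x,\zeta)+\beta\int f(z)\,\cT_h(\D z\,|\,x,\zeta)\Bigr]
\]
defines a map of $C(\Rd;[0,1])$ into itself. It is a $\beta$-contraction in the supremum norm. Let $f$ be its fixed point and $v$ a Borel minimizer.

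Apply the Markov property, regarding the held action as a frozen extra coordinate. The law of $X_{(k+1)h}$ given $\sF_{kh}$ is then $\cT_h(\cdot\,|\,X_{kh},U_{kh})$, which gives \eqref{B1}, with equality for $v$. Multiplying by $\beta^k$ and summing over $k<T/h$ gives \eqref{B2}.
\end{proof}

\begin{theorem}\label{TDval}
Under \textup{(A1)}, $\lim_{h\to0}\cJ^*_{\alpha,h}(x)=V_\alpha(x)$ for all $\alpha>0$ and $x\in\Rd$.
\end{theorem}

\begin{proof}
\textbf{Step-1:} By \eqref{mom}, $\int_0^\infty e^{-\alpha t}\,\Prob_x^U(|X_t|>r)\,\D t\to0$ as $r\to\infty$, uniformly in $U$. So \eqref{Jh} and Lemma~\ref{Lsample} give
\begin{equation}\label{gapD}
\delta_h:=\sup_{U\in\Uadm^h}\bigl|\cJ^U_{\alpha,h}(x)-\cJ^U_\alpha(x)\bigr|\longrightarrow0\qquad(h\to0).
\end{equation}
Every policy is an admissible control, so $\cJ^*_{\alpha,h}(x)\ge V_\alpha(x)-\delta_h$.

\step{2} Given $U\in\Uadm$, apply \eqref{B2} to the controls $U^h$ of Lemma~\ref{Lshift}. Let $T\to\infty$, then $h\to0$, and take the infimum over $U$. This gives
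\begin{equation}\label{upper}
\limsup_{h\to0}f_{\alpha,h}(x)\le\alpha V_\alpha(x).
\end{equation}
By \eqref{Jh} and the equality case of \eqref{B2}, the policy $v_{\alpha,h}$ has discrete cost $\kappa_hf_{\alpha,h}(x)/\alpha$. Hence $\limsup_{h\to0}\cJ^*_{\alpha,h}(x)\le V_\alpha(x)$.
\end{proof}

\begin{theorem}\label{TDnear}
Assume \textup{(A1)}, and fix $\alpha>0$ and $x\in\Rd$. Let $U^h\in\Uadm^h$ be optimal for the sampled model, or more generally satisfy $\cJ^{U^h}_{\alpha,h}(x)-\cJ^*_{\alpha,h}(x)\to0$. Then $\lim_{h\to0}\cJ_\alpha^{U^h}(x)=V_\alpha(x)$.
\end{theorem}

\begin{proof}
Combine \eqref{gapD} with Theorem~\ref{TDval}.
\end{proof}

\section{Analysis of Ergodic Cost}
We now add the stability hypothesis of \cite{PY}.
\begin{itemize}
\item[(A3)] There are $C_0,C_1>0$, a compact set $\mathcal K$ and a function $\Lyap\in C^2(\Rd)$ with compact sublevel sets such that, on $\Rd\times\Act$,
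\[
\operatorname{Tr}\bigl(a(x)\nabla^2\Lyap(x)\bigr)+b(x,\zeta)\cdot\nabla\Lyap(x)\le C_0\mathbf 1_{\mathcal K}(x)-C_1\Lyap(x).
\]
\end{itemize}
After adding a constant to $\Lyap$, we have $\Lyap\ge0$, and the left side is at most $C_1(K-\Lyap(x))$ for some $K>0$. It\^o's formula for $e^{C_1t}\Lyap(X_t)$, localization and Fatou's lemma then give
\begin{equation}\label{lyap}
\Exp_x^U\Lyap(X_t)\le K+e^{-C_1t}\Lyap(x)\qquad(x\in\Rd,\ U\in\Uadm,\ t\ge0).
\end{equation}

Fix any action $\zeta_0$, and write $P_tg(y):=\Exp_y^{\zeta_0}g(X_t)$ for the diffusion under this constant action. The next lemma says that a set which is unlikely for this diffusion is unlikely under every control, even from another starting point. It is the only place where (A2) is used.

\begin{lemma}\label{Lbridge}
Assume \textup{(A1)--(A2)} and let $\epsilon,r>0$. There is $\Lambda<\infty$ such that
\[
\Exp_x^Ug(X_T)\le\epsilon+\Lambda\sqrt{P_Tg(y)}
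\]
for all $|x|,|y|\le r$, $T\in[1,2]$, $U\in\Uadm$ and Borel $g\colon\Rd\to[0,1]$.
\end{lemma}

\begin{proof}
\textbf{Step-1:} We join $y$ to $X_T$. On $[0,T]$ consider
\[
\D R_t=\frac{\sigma(X_t+(T-t)R_t)-\sigma(X_t)}{T-t}\,\D W_t,\qquad R_0=\frac{y-x}{T},
\]
with the coefficient set to $0$ at $t=T$. This coefficient is $L$-Lipschitz in $R_t$ and vanishes at $R_t=0$. So (F1) applies, and the inequalities of Gronwall and Doob give $\Exp\sup_{t\le T}|R_t|^2\le4e^{2L^2}|y-x|^2$. The process $Y_t:=X_t+(T-t)R_t$ satisfies $Y_0=y$, $Y_T=X_T$ and
\[
\D Y_t=\bigl[b(X_t,U_t)-R_t\bigr]\D t+\sigma(Y_t)\,\D W_t
=b(Y_t,\zeta_0)\,\D t+\sigma(Y_t)(\D W_t+\theta_t\,\D t),
\]
where $\theta_t:=\sigma(Y_t)^{-1}[b(X_t,U_t)-R_t-b(Y_t,\zeta_0)]$.

\step{2} We remove $\theta$. Let $\tau:=\inf\{t\le T:|Y_t|+|R_t|\ge m\}$, with $\inf\emptyset=\infty$. By \eqref{mom} and the bound on $R$, we can choose $m=m(\epsilon,r)$ so that $\Prob(\tau\le T)\le\epsilon$. By (A2), $\hat\theta_t:=\theta_t\mathbf 1_{\{t<\tau\}}$ is bounded by a constant $q=q(\epsilon,r)$.

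Let $Z$ be the density in (F2) for $\hat\theta$. Let $\hat Y$ solve \eqref{SDE} from $y$, with action $\zeta_0$ and noise $W+\int_0^\cdot\hat\theta_t\,\D t$. Then $\Exp[Zg(\hat Y_T)]=P_Tg(y)$. By pathwise uniqueness $\hat Y=Y$ up to $\tau\wedge T$, so $\hat Y_T=X_T$ on $\{\tau>T\}$. Moreover, $Z^{-1}$ is the terminal value of an exponential martingale times $\exp\int_0^T|\hat\theta_t|^2\,\D t$, so $\Exp Z^{-1}\le e^{2q^2}$. By the Cauchy--Schwarz inequality and $g^2\le g$,
\[
\Exp g(X_T)\le\epsilon+\Exp g(\hat Y_T)
\le\epsilon+\sqrt{\Exp Z^{-1}}\,\sqrt{\Exp[Zg(\hat Y_T)]}
\le\epsilon+e^{q^2}\sqrt{P_Tg(y)} .\qedhere
\]
\end{proof}

We can now bound the average cost of the chain by its discounted value, uniformly in $h$.

\begin{lemma}\label{Lkey}
Assume \textup{(A1)--(A3)}, and fix $x\in\Rd$ and $\epsilon>0$. There is $\alpha_0>0$ such that
\[
\sE_h(x_0,v_{\alpha,h})\le f_{\alpha,h}(x)+2\epsilon
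\qquad\text{for all }\alpha\in(0,\alpha_0],\ h\in(0,1],\ x_0\in\Rd .
\]
\end{lemma}

\begin{proof}
Write $f=f_{\alpha,h}$ and $v=v_{\alpha,h}$, and put $T:=h\lceil1/h\rceil\in[1,2]$. The continuous function $f-\alpha\Lyap$ tends to $-\infty$ at infinity, so it attains its maximum $M\le1$ at some point $y$.

\step{1} The equality case of \eqref{B1} can be written as
\[
\Exp_{x_0}^vc(X_{kh},U_{kh})=\Exp_{x_0}^vf(X_{kh})+\frac{\beta}{1-\beta}\,\Exp_{x_0}^v\bigl[f(X_{kh})-f(X_{(k+1)h})\bigr].
\]
Average over $k<n$ and let $n\to\infty$. The last term telescopes and disappears. Since $f\le M+\alpha\Lyap$, \eqref{lyap} gives
\begin{equation}\label{avg}
\sE_h(x_0,v)\le M+\alpha K .
\end{equation}

\step{2} Put $g:=\max(M-f,0)$. Then $0\le g\le1$. Also $g\le M-f+\alpha\Lyap$, because the right side is nonnegative and $\Lyap\ge0$. Inequality \eqref{B2} for the constant action $\zeta_0$ gives $P_Tf(y)\ge f(y)-2\alpha$. Using \eqref{lyap} and $M=f(y)-\alpha\Lyap(y)$, we obtain
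\[
0\le P_Tg(y)\le M-P_Tf(y)+\alpha P_T\Lyap(y)\le\alpha\bigl[K+2-(1-e^{-C_1})\Lyap(y)\bigr].
\]
This has two consequences. First, $P_Tg(y)\le(K+2)\alpha$. Second, $y$ lies in the compact set $\{\Lyap\le(K+2)/(1-e^{-C_1})\}$, which depends on neither $\alpha$ nor $h$.

\step{3} Choose $r$ so that $\{|z|\le r\}$ contains this set and $x$, and take $\Lambda$ from Lemma~\ref{Lbridge}. The equality case of \eqref{B2} gives $f(x)\ge e^{-\alpha T}\Exp_x^vf(X_T)\ge\Exp_x^vf(X_T)-2\alpha$. Since $f\ge M-g$,
\[
M\le f(x)+2\alpha+\Exp_x^vg(X_T)\le f(x)+2\alpha+\epsilon+\Lambda\sqrt{(K+2)\alpha}.
\]
By \eqref{avg}, it suffices to choose $\alpha_0$ with $(K+2)\alpha_0+\Lambda\sqrt{(K+2)\alpha_0}\le\epsilon$.
\end{proof}

\begin{theorem}\label{TEval}
Under \textup{(A1)--(A3)}, $\lim_{h\to0}\sE_h^*(x_0)=\sE^*$, uniformly in $x_0\in\Rd$.
\end{theorem}

\begin{proof}
\textbf{Step-1:} By \eqref{lyap}, for large $r$ and all $x_0$ and $U$,
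\[
\limsup_{t\to\infty}\Prob_{x_0}^U(|X_t|>r)\le\frac{K}{\inf_{|z|>r}\Lyap(z)},
\]
and the right side tends to $0$ as $r\to\infty$. So \eqref{Eh} and Lemma~\ref{Lsample} give
\begin{equation}\label{gapE}
\gamma_h:=\sup_{x_0\in\Rd}\,\sup_{U\in\Uadm^h}\bigl|\sE_h(x_0,U)-\sE(x_0,U)\bigr|\longrightarrow0\qquad(h\to0).
\end{equation}
In particular, $\sE_h^*(x_0)\ge\sE^*-\gamma_h$ for all $x_0$.

\step{2} Fix $x\in\Rd$, $U\in\Uadm$ and $\epsilon>0$, and put $A(T):=T^{-1}\Exp_x^U\int_0^Tc(X_t,U_t)\,\D t\in[0,1]$. For all small $\alpha$, Lemma~\ref{Lkey}, \eqref{upper} and an integration by parts give
\[
\limsup_{h\to0}\,\sup_{x_0}\sE_h^*(x_0)\le\alpha\cJ_\alpha^U(x)+2\epsilon
=\int_0^\infty se^{-s}A(s/\alpha)\,\D s+2\epsilon .
\]
By Fatou's lemma, the upper limit of the integral as $\alpha\to0$ is at most $\limsup_{T\to\infty}A(T)=\sE(x,U)$. Let $\epsilon\to0$ and take the infimum over $x$ and $U$. The left side is therefore at most $\sE^*$.
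\end{proof}

\begin{theorem}\label{TEnear}
Assume \textup{(A1)--(A3)} and fix $x_0\in\Rd$. Let $U^h\in\Uadm^h$ be optimal for the sampled model, or more generally satisfy $\sE_h(x_0,U^h)-\sE_h^*(x_0)\to0$. Then $\lim_{h\to0}\sE(x_0,U^h)=\sE^*$.
\end{theorem}

\begin{proof}
Combine \eqref{gapE} with Theorem~\ref{TEval}.
\end{proof}

\begin{remark}
Policies as in Theorem~\ref{TEnear} exist by the definition of an infimum. Hence $\inf_{U\in\Uadm}\sE(x_0,U)=\sE^*$ for every $x_0$, and our limit is the quantity written $\sE^*(x_0)$ in \cite[Theorems 5.4 and 5.5]{PY}.
\end{remark}

\end{document}
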